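# A local extremum principle with hyperfunction multipliers for equality constraints that lose rank along analytic arcs

Claude

*Autonomous unpublished manuscript*

We study a problem of optimal control with mixed equality and inequality constraints and a convex control set with non-empty interior. The dynamics and the equality constraints are real analytic. The time interval is assumed to split into finitely many parts. On each part, either the classical rank condition holds, or the optimal process is analytic and the system has a finite differentiation index at one instant. At the other instants of such a part, rank and index may change in any way. A local extremum principle is proved without any closed range or controllability assumption. Its multipliers on the analytic parts are hyperfunctions. Polynomial examples show that neither distributions nor Gevrey ultradistributions of a fixed order suffice, and that the index assumption cannot be omitted.

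## Introduction

Necessary conditions for problems with a constraint $g(x,u,t)=0$ are usually derived under the assumption that $g_u$ has full rank, uniformly along the optimal process. The theory of Dubovitskii and Milyutin admits nonregular inequalities, but it keeps this assumption for the equalities (cf. [7], [17]). Weaker regularity conditions, such as constant rank or calmness, are used in [1], [3] and [15]. Differential-algebraic equations of arbitrary index are treated in [12], with constant rank hypotheses on the whole time interval.

In [13], and later in [5], the rank condition is replaced by the hypothesis that the linearized constraint operator has a closed image. The multiplier of the equality is then a finitely additive measure. However, once the rank condition fails, such a multiplier exists for every admissible process and every cost (Proposition 1 below; compare [4] for an inequality). So the question behind [13] remains: is there an informative multiplier rule across the instants at which the rank drops, and in which space do its multipliers lie?

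We answer this question for analytic equality constraints and for processes which are analytic on the intervals where the rank condition fails. Elsewhere the control may be merely measurable. On each of these intervals we require a finite differentiation index at a single instant. For example, it is enough that $g_u$ have full rank at one instant. The other instants may have any corank and any order of degeneration. Under these assumptions we obtain the following.

- In suitable spaces the operator of [13] always has an image of finite codimension. Every formal variation with finitely many independent inputs is matched, to any order, by a true one (Theorem 1).
- The local extremum principle holds on the whole interval, with hyperfunction multipliers (Theorem 2).

We also show that, after almost every perturbation of $g$ from an explicit finite-dimensional family, the index assumption holds along all analytic processes (Theorem 3). Finally, neither the class of multipliers nor the index assumption can be dispensed with (Theorem 4). In particular, there is a normal polynomial problem whose unique normalized multiplier is an infinite series of derivatives of the Dirac measure. We do not prove a Weierstrass condition, and we make no claim about general measurable processes near a loss of rank.

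The tools come from the theory of singular differential equations. Lemma 3 is a version of the index theorems of Komatsu [11] and Malgrange [16], and it is known from Komatsu's work that irregular singular points produce hyperfunction solutions which are not distributions. Reduction to finitely many determining equations at a singular point goes back to [9]. Convergence of formal series in a parameter was studied by Sibuya [19] and Rezaoui [18], for systems whose leading coefficient depends only on time. Here the system is implicit and its singular instants move with the unknown. We therefore integrate it along a contour in complex time, recover the solution by Cauchy's formula, and apply Artin's theorem [2]. The final separation argument is that of Dubovitskii and Milyutin [8].

## 1. Fundamental definitions

DEFINITION 1. Let $J$ be a compact interval and $J_\rho$ its closed $\rho$-neighbourhood in $\mathbb C$. By $H_\rho$ we denote the real Banach space, with the supremum norm, of functions continuous on $J_\rho$, holomorphic inside and real on the real axis. The space of real analytic functions on $J$ is $\mathcal A(J)=\bigcup_{\rho>0}H_\rho$. A linear functional on $\mathcal A(J)$ which is bounded on every $H_\rho$ is called a *hyperfunction supported in $J$*.

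Distributions supported in $J$ are examples. Hyperfunctions can be differentiated, multiplied by analytic functions and restricted to open intervals. A hyperfunction with zero derivative on an open interval is constant there (cf. [10], Chapter IX).

Let $G(t,w,\dot w)$ be an analytic map into $R^q$, where $w\in R^m$ and $m\ge q$. Put
$$G^{\nu}=\Big(G,\frac{dG}{dt},\dots,\frac{d^\nu G}{dt^\nu}\Big),$$
regarded as a function of the independent variables $t,w^{(0)},\dots,w^{(\nu+1)}$.

DEFINITION 2. An analytic solution $w^0$ of $G=0$ has *finite index at the instant $\tau$* if there are $\nu\geq 0$ and a splitting of the coordinates $w=(y,z)$, $y\in R^q$, such that:

a) the Jacobian of $G^\nu$ with respect to $(y^{(0)},\dots,y^{(\nu+1)})$ has full row rank at the jet of $w^0$ at $\tau$;

b) on the set $\{G^\nu=0\}$ near this jet, the Jacobian $\Gamma$ of $G^\nu$ with respect to $(y^{(1)},\dots,y^{(\nu+1)})$ has constant rank, and every vector of $\ker\Gamma$ has zero $y^{(1)}$-component.

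This is the usual derivative array condition (cf. [6], [12]), with $z$ as the input. We impose it at one instant only.

LEMMA 1 (Artin [2], Theorem 1.2). *Let $E$ be a convergent real power series in $d$ variables. Let $\hat c(\varepsilon)$ be a vector of real formal power series without constant terms such that $E(\hat c(\varepsilon))=0$. Then for every $N$ there is a convergent real $c(\varepsilon)$ with $E(c(\varepsilon))=0$ and $c\equiv\hat c \pmod{\varepsilon^{N+1}}$.*

## 2. Problem formulation and basic assumptions

Problem P is to minimize
$$I(x,u)=\int_0^1 f^0(x,u,t)\,dt \tag{1}$$
subject to
$$\dot x=f(x,u,t),\qquad g(x,u,t)=0,\qquad e(x(0),x(1))=0, \tag{2}$$
$$h_i(x,u,t)\le0\quad(i=1,\dots,l),\qquad u\in U=\{u\in L^r_\infty: u(t)\in M\ \text{a.e.}\}. \tag{3}$$
Here $x$ is a Lipschitz function with values in $R^n$, $g$ has values in $R^k$ with $k\le r$, and $e$ has values in $R^p$. The maps $f,g,e$ are real analytic, and $f^0,h_i$ are of class $C^1$. The set $M$ is closed and convex, with $\operatorname{int}M\ne\emptyset$.

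We write $w=(x,u)$, $q=n+k$ and $G=(\dot x-f,\,g)$. A process is *optimal* if it is a local minimizer in the norm $\|w\|_\infty$. We fix an admissible process $w^0=(x^0,u^0)$, along which all functions written without arguments are evaluated. The *rank condition* on an interval is
$$\operatorname{ess\,inf}\ \det(g_ug_u^*)>0. \tag{4}$$

PROPOSITION 1. *If (4) fails on $[0,1]$, then there is a non-zero purely finitely additive $\omega\in(L^k_\infty)^*$ such that $\omega(g_x\bar x+g_u\bar u)=0$ for all continuous $\bar x$ and all $\bar u\in L^r_\infty$.*

Proof. There are unit vectors $\xi_j$ and sets $E_j$ of positive measure on which $|\xi_j^*g_u|<1/j$. Shrink them so that $\operatorname{diam}E_j<1/j$ and $|E_{j+1}|<|E_j|/3$. Removing the later sets from the earlier ones makes them disjoint. After passing to a subsequence, they converge to a point $t_*$.

Divide the indices into $n+1$ infinite classes and take a free ultrafilter on each class. The corresponding limits of $|E_j|^{-1}\int_{E_j}\xi_j\cdot\varphi\,dt$ are $n+1$ linearly independent functionals of $\varphi$, concentrated on every neighbourhood of $t_*$. They vanish on $g_u\bar u$, and their values on $g_x\bar x$ depend only on $\bar x(t_*)\in R^n$. Hence a non-trivial combination of them has the required property. ∎

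With this $\omega$ and all other multipliers zero, the conclusion of Theorem 1 in [13] holds regardless of the cost. We therefore change the spaces.

DEFINITION 3. A closed interval $J\subset[0,1]$ is *regular* if (4) holds on it. It is *analytic* if $w^0|_J\in\mathcal A(J)^{n+r}$ and $w^0$ has finite index at some $\tau\in J$.

Our basic assumption is:

**(H)** *The interval $[0,1]$ is divided into finitely many intervals, each of which is regular or analytic.*

We fix such a partition, the type of each interval, and a splitting $w=(y,z)$ on each analytic interval.

REMARK 1. If $w^0$ is analytic near $\tau$ and $\operatorname{rank}g_u=k$ at $\tau$, then Definition 2 holds with $\nu=1$. Indeed, take $y=(x,v)$, where $v$ consists of $k$ controls with $\det g_v\neq0$. Condition a) holds because the equations can be solved for $v^{(0)},x^{(1)},v^{(1)},x^{(2)}$, and $\ker\Gamma$ is the space of the variables $v^{(2)}$.

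Thus (H) holds whenever there is a finite set such that $w^0$ is analytic near it and (4) holds outside each of its neighbourhoods. No condition on $g_u$ at the points of this set is needed.

For each interval $J$ of the partition we define spaces $X(J)$ and $Y(J)$. The linearized operator
$$L\bar w=(\dot{\bar x}-f_x\bar x-f_u\bar u,\ g_x\bar x+g_u\bar u)$$
acts from $X(J)$ to $Y(J)$. We also define a linear *input map* $\Pi$ on $X(J)$.

- If $J$ is analytic, then $X(J)=\mathcal A(J)^{n+r}$, $Y(J)=\mathcal A(J)^q$ and $\Pi\bar w=\bar z$.
- If $J$ is regular, then $X(J)=W^n_{1,\infty}(J)\times L^r_\infty(J)$ and $Y(J)=L_\infty^q(J)$. In this case $L$ has a bounded right inverse $Q$: given $(\varphi_1,\varphi_2)$, put $\bar u=g_u^*(g_ug_u^*)^{-1}(\varphi_2-g_x\bar x)$ and solve the linear equation for $\bar x$ with zero initial value. We put $\Pi=\mathrm{Id}-QL$.

Let $Y=\prod_JY(J)$, and let $X$ consist of those $\bar w\in\prod_JX(J)$ for which $\bar x$ is continuous on $[0,1]$. Define
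$$A:X\to Y\times R^p,\qquad A\bar w=\big(L\bar w,\ e'\cdot(\bar x(0),\bar x(1))\big).$$

DEFINITION 4. A *formal variation* is a series $\hat w=w^0+\sum_{j\ge1}\varepsilon^jw_j$, $w_j\in X$, which satisfies (2) in the sense of formal power series. It has *finite rank* if the inputs $\Pi w_j$ span a finite-dimensional space.

## 3. Formal and true variations

When working on an analytic interval $J$, we replace $w$ by $w^0(t)+w$, so that $w^0=0$. This does not affect Definition 2. Put $\zeta=(z^{(0)},\dots,z^{(\nu+1)})$.

LEMMA 2. *Let $J$ be analytic. There exist $\rho_0>0$, a finite set $S\subset J$, a subvector $\eta$ of $y$, and maps $P,V$ with the following properties. The maps are holomorphic near $(J_{\rho_0}\setminus S)\times\{0\}$ and vanish on this set. For $t\in J_{\rho_0}\setminus S$, the equation $G^\nu=0$ implies*
$$y^{(0)}=P(t,\eta^{(0)},\zeta),\qquad \eta^{(1)}=V(t,\eta^{(0)},\zeta). \tag{5}$$
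*This holds for jets near zero, and also for jets whose entries are formal series in $\varepsilon$ without constant terms.*

Proof. By a), the set $\Sigma=\{G^\nu=0\}$ is a manifold near $(\tau,0)$, and $dt,d\zeta$ are independent on it. Choose components $\eta^{(0)}$ of $y^{(0)}$ so that, on the tangent space at $(\tau,0)$, the forms $dt,d\zeta,d\eta^{(0)}$ are a basis of the span of $dt,d\zeta,dy^{(0)}$. Choose components $\theta$ of $y^{(1)},\dots,y^{(\nu+1)}$ so that $(t,\zeta,\eta^{(0)},\theta)$ are coordinates on $\Sigma$.

The tangent vectors with $dt=d\zeta=dy^{(0)}=0$ form the space $\ker\Gamma$. This space lies in the span of the vectors $\partial/\partial\theta$ and equals it at $(\tau,0)$. As the rank of $\Gamma$ is constant, the two spaces are also equal at nearby points. Hence $y^{(0)}$ does not depend on $\theta$. By b), neither does $y^{(1)}$.

Let $\Delta(t)$ be the determinant, at $(t,0)$, of the Jacobian of $G^\nu$ with respect to the variables not chosen as coordinates. It is holomorphic near $J$, and $\Delta(\tau)\ne0$. Choose $\rho_0$ so small that $G$ is holomorphic near $J_{\rho_0}\times\{0\}$ and the set $S$ of zeros of $\Delta$ in $J_{\rho_0}$ lies in $J$.

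Near each $(t,0)$ with $t\in J_{\rho_0}\setminus S$, the implicit function theorem expresses the solutions of $G^\nu=0$, true or formal, through $(t,\zeta,\eta^{(0)},\theta)$. The Taylor coefficients of these expressions in $(\zeta,\eta^{(0)},\theta)$ are holomorphic functions of $t$ on the connected set $J_{\rho_0}\setminus S$. In the expressions for $y^{(0)}$ and $y^{(1)}$, the coefficients of monomials containing $\theta$ vanish for real $t$ near $\tau$. So they vanish identically, which gives (5). ∎

Let $L_y\bar y=L(\bar y,0)$ and $\partial=d/dt$.

LEMMA 3. *Let $J$ be analytic. There is a matrix differential operator $R$ with coefficients in $\mathcal A(J)$ such that*
$$T:=L_yR=T_1(t)\partial+T_0(t),\qquad \det T_1\not\equiv0.$$
*There is also a finite-dimensional space $Y_0$ of polynomial vectors such that, for all small $\rho>0$, every $\varphi\in H_\rho^q$ has a representation*
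$$\varphi=Tv+\varphi_0,\qquad v\in H_\rho^q,\quad\varphi_0\in Y_0,\quad \|v\|+\|\varphi_0\|\le C_\rho\|\varphi\|. \tag{6}$$
*In particular, $L_y\mathcal A(J)^q$ has finite codimension in $\mathcal A(J)^q$.*

Proof. If $L_y\bar y=0$, the linearization of (5) gives $\bar y=P_\eta\bar\eta$ and $\dot{\bar\eta}=V_\eta\bar\eta$ near $\tau$. Thus the kernel of $L_y$ in $\mathcal A(J)^q$ is finite-dimensional.

We perform a column reduction, starting with $R=\mathrm{Id}$ and keeping $R$ injective. No column of $L_yR$ can then be the zero operator, since $\ker L_y$ would be infinite-dimensional. Let $d_j\in\{0,1\}$ be the orders of the columns, and let $T_1$ be the matrix of their leading coefficients.

Suppose $\det T_1\equiv0$. Take $c\in\mathcal A(J)^q\setminus\{0\}$ with $T_1c=0$. Among the indices with $c_j\not\equiv0$, choose $j$ with the largest $d_j$. Multiply $R$ on the right by the operator obtained from the identity by replacing its $j$-th column by $(c_i\partial^{d_j-d_i})_i$, the entry being zero if $c_i\equiv0$. This operator is injective. It lowers the order of the $j$-th column of $L_yR$ and leaves the other columns unchanged. After at most $q$ steps, $\det T_1\not\equiv0$. Composing the columns of order zero with $\partial$, we obtain $T$.

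Choose $\rho_1$ so that all coefficients are holomorphic near $J_{\rho_1}$ and $\det T_1$ has no zeros in $J_{\rho_1}\setminus J$. Let $\rho\le\rho_1$ and $H^1_\rho=\{v:v,\dot v\in H_\rho\}$. The map $\partial:H^1_\rho\to H_\rho$ is onto. The space $T_1H^q_\rho$ contains $(\det T_1)H_\rho^q$, which has finite codimension. The embedding $H^1_\rho\subset H_\rho$ is compact. Consequently $T(H^1_\rho)^q$ is closed and of finite codimension in $H_\rho^q$.

Polynomials are dense in $H_\rho$. So there is a finite-dimensional space $Y_0$ of polynomial vectors with $T(H^1_{\rho_1})^q+Y_0=H^q_{\rho_1}$. For $\rho\le\rho_1$, the space $T(H^1_\rho)^q+Y_0$ is closed and contains all polynomial vectors. It therefore equals $H_\rho^q$, and the open mapping theorem gives (6). ∎

The next lemma is the main step. The family $\Phi$ in it need not consist of solutions.

LEMMA 4. *Let $J$ be an interval of the partition and $Z\subset\Pi X(J)$ a finite-dimensional space. There is a real analytic map $\Phi$ from a neighbourhood of zero in some $R^d$ into $W^n_{1,\infty}(J)\times L^r_\infty(J)$, with $\Phi(0)=w^0$, which has the following property. Every formal solution $\hat w=w^0+\sum\varepsilon^jw_j$ of $G=0$ on $J$, with $w_j\in X(J)$ and $\Pi w_j\in Z$, equals $\Phi(\hat c(\varepsilon))$ for some real formal series $\hat c$ without constant term.*

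Proof. Let $J$ be regular. By Cauchy's estimates near the compact essential range of $(w^0(t),t)$, the map
$$\bar w\mapsto(G(w^0+\bar w),\Pi\bar w)$$
is analytic from a neighbourhood of zero in $X(J)$ into $Y(J)\times\ker L$. Its derivative $(L,\Pi)$ is an isomorphism. We obtain $\Phi$ by restricting its local inverse to $\{0\}\times Z$ and adding $w^0$.

Now let $J$ be analytic, with $w^0=0$. Take a basis $z^1,\dots,z^{d'}$ of $Z$, and $\rho_2\le\rho_0$ such that this basis is holomorphic in $D=\operatorname{int}J_{\rho_2}$. Substitute $z=\sum\alpha_iz^i$ in (5), and denote the resulting maps by $P(t,\eta,\alpha)$ and $V(t,\eta,\alpha)$. A formal solution as in the statement has $\hat z=\sum\hat\alpha_i(\varepsilon)z^i$, and by Lemma 2
$$\hat y=P(t,\hat\eta,\hat\alpha),\qquad \frac{d\hat\eta}{dt}=V(t,\hat\eta,\hat\alpha)\qquad\text{on }J\setminus S. \tag{7}$$

We first show that all coefficients $y_j$ are holomorphic in $D$. The coefficient of $\varepsilon^j$ in the second equation of (7) is
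$$\dot\eta_j=V_\eta(t,0,0)\eta_j+F_j(t),$$
where $F_j$ is a polynomial in $\eta_1,\dots,\eta_{j-1}$ with coefficients holomorphic in $D\setminus S$. Suppose that $\eta_1,\dots,\eta_{j-1}$ are holomorphic in $D$. Then $\eta_j$, which is holomorphic near $J$, continues along every path in the annulus $D\setminus J$. Every loop in this annulus can be deformed into an arbitrarily small neighbourhood of $J$, where $\eta_j$ is single-valued. Hence $\eta_j$ is holomorphic in $D$. The first equation of (7) extends $y_j$ to $D\setminus S$, and $y_j$ is already holomorphic near $S$.

Fix $\rho<\rho_2$. Let $\sigma:[0,1]\to\partial J_\rho$ be a positively oriented $C^1$ parametrization with $\sigma(0)$ real. Consider the initial value problem
$$\frac{d\eta}{ds}=\sigma'(s)V(\sigma(s),\eta,\alpha),\qquad\eta(0)=\beta. \tag{8}$$
For $\alpha=0$, $\beta=0$ its solution is zero. So, for small complex $(\beta,\alpha)$, the solution $\eta(s;\beta,\alpha)$ exists on $[0,1]$ and is holomorphic in $(\beta,\alpha)$. For real $c=(\beta,\alpha)$ and $t\in J$, put
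$$\Phi(c)(t)=\Big(\operatorname{Re}\frac1{2\pi i}\int_0^1\frac{P(\sigma(s),\eta(s;\beta,\alpha),\alpha)}{\sigma(s)-t}\,\sigma'(s)\,ds,\ \ \sum_i\alpha_iz^i(t)\Big). \tag{9}$$
This is a real analytic map into $C^1(J)^{n+r}$, and $\Phi(0)=0$.

Given $\hat w$, let $\hat\beta=\hat\eta(\sigma(0))$, which is a real series. Both $\hat\eta(\sigma(s))$ and $\eta(s;\hat\beta,\hat\alpha)$ solve (8) formally, with the data $(\hat\beta,\hat\alpha)$. Their coefficients are determined recursively by the same linear initial value problems, so the two series coincide. By (7), the numerator in (9) at $\hat c=(\hat\beta,\hat\alpha)$ is therefore $\hat y(\sigma(s))$. Cauchy's formula, applied to each $y_j$, gives $\Phi(\hat c)=\hat w$. ∎

THEOREM 1 (*Realization of formal variations*). *If the admissible process $w^0$ satisfies* (H), *then:*

1° *the image of $A$ has finite codimension in $Y\times R^p$;*

2° *for every formal variation $\hat w$ of finite rank and every $N$, there are solutions $w(\varepsilon)$ of (2), defined for small real $\varepsilon$, such that*
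$$\Big\|w(\varepsilon)-w^0-\sum_{j=1}^N\varepsilon^jw_j\Big\|_\infty=O(|\varepsilon|^{N+1});$$

3° *if $A$ is onto, then for every $\bar w\in\ker A$ there are solutions $w(\varepsilon)$ of (2) with $\|w(\varepsilon)-w^0-\varepsilon\bar w\|_\infty=O(\varepsilon^2)$.*

Proof. 1°. On each interval $J$, the space $L(\ker\Pi)$ has finite codimension in $Y(J)$. For analytic $J$ this is Lemma 3. For regular $J$ it follows from $\Pi Q=0$ and $LQ=\mathrm{Id}$. The codimension remains finite if we also require $\bar x$ to vanish at both ends of $J$. Such variations on the separate intervals join to form elements of $X_0=X\cap\ker\Pi$. Hence $AX_0$ already has finite codimension.

2°. Apply Lemma 4 on every interval, with separate parameters. We obtain an analytic family $\Phi(c)$, whose $x$-component may jump at the partition points, and a series $\hat c$ with $\Phi(\hat c)=\hat w$. Define
$$E(c)=\int_0^1|G|^2dt+\sum|\text{jumps of }x|^2+|e(x(0),x(1))|^2,$$
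where the right-hand side is evaluated at $\Phi(c)$. The function $E$ is real analytic, and $E(\hat c)=0$. Let $c(\varepsilon)$ be given by Lemma 1. Since $E(c(\varepsilon))=0$, each of the non-negative terms vanishes. Thus $w(\varepsilon)=\Phi(c(\varepsilon))$ solves (2), and it has the required expansion.

3°. By the proof of 1°, there is a finite-dimensional space $X_1\subset X$ containing $\bar w$ such that $A(X_0+X_1)=Y\times R^p$. Put $w_1=\bar w$. For $j\ge2$, the coefficient of $\varepsilon^j$ in (2) is $Aw_j$ plus an element of $Y\times R^p$ determined by $w_1,\dots,w_{j-1}$. We can therefore choose $w_j\in X_0+X_1$ successively so that all these coefficients vanish. The inputs lie in $\Pi X_1$, so 2° applies with $N=1$. ∎

## 4. The local extremum principle

We identify $L_\infty^*$ with the space $ba(0,1)$ of bounded finitely additive measures vanishing on null sets. A functional on $Y$ is written as $(\psi,\omega)$, where $\psi$ acts on the first $n$ components and $\omega$ on the last $k$.

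THEOREM 2 (*The local extremum principle*). *Let $w^0$ be an optimal process in problem P which satisfies* (H). *Then there exist $\lambda_0\ge0$, $a\in R^p$, non-negative $\gamma_i\in ba(0,1)$ with $\int_0^1 h_i\,d\gamma_i=0$, and a linear functional $(\psi,\omega)$ on $Y$, such that:*

1° *$\lambda_0,a,\gamma_1,\dots,\gamma_l,\psi,\omega$ are not all zero;*

2° *for every $(\bar x,0)\in X$,*
$$\lambda_0\int_0^1f^0_x\bar x\,dt+\langle\psi,\dot{\bar x}-f_x\bar x\rangle+\langle\omega,g_x\bar x\rangle+\sum_{i=1}^l\int_0^1h_{ix}\bar x\,d\gamma_i+a^*e'\cdot(\bar x(0),\bar x(1))=0;$$

3° *for every $(0,\bar u)\in X$ with $u^0+\bar u\in U$,*
$$\lambda_0\int_0^1f^0_u\bar u\,dt-\langle\psi,f_u\bar u\rangle+\langle\omega,g_u\bar u\rangle+\sum_{i=1}^l\int_0^1h_{iu}\bar u\,d\gamma_i\ge0;$$

4° *on each regular interval, $\psi$ and $\omega$ are bounded functionals on $L_\infty$; on each analytic interval they are hyperfunctions supported in that interval, and they are distributions outside a finite set.*

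*Suppose in addition that $A$ is onto and that some $\bar w\in\ker A$ satisfies*
$$\operatorname{ess\,sup}\,(h_i+h_{iw}\bar w)<0\quad(i=1,\dots,l),\qquad u^0+\bar u\in\operatorname{int}U. \tag{10}$$
*Then $\lambda_0>0$ in every such collection.*

Proof. Write $\Lambda=(\psi,\omega)$. We shall find the multipliers together with $\pi\in(L^r_\infty)^*$, satisfying $\pi(u-u^0)\le0$ for $u\in U$, such that
$$\lambda_0I'\bar w+\sum_i\gamma_i(h_{iw}\bar w)+\pi(\bar u)+\langle(\Lambda,a),A\bar w\rangle=0\qquad\text{for all }\bar w\in X. \tag{11}$$
Conditions 2° and 3° follow at once from (11).

If $A$ is not onto, take a non-zero linear functional $(\Lambda,a)$ vanishing on $AX$, and put $\lambda_0=0$, $\gamma_i=0$, $\pi=0$.

Let $A$ be onto. In $R\times L_\infty^l\times L^r_\infty$ consider the non-empty open convex set
$$K=\{(\xi_0,\xi,v):\ \xi_0<0,\ \ \operatorname{ess\,sup}(h_i+\xi_i)<0\ \text{for all } i,\ \ u^0+v\in\operatorname{int}U\}$$
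and the subspace
$$K_0=\{(I'\bar w,\,h_w\bar w,\,\bar u):\ \bar w\in\ker A\}.$$

These sets are disjoint. Indeed, suppose that $\bar w$ gives a common point, and take $w(\varepsilon)$ from Theorem 1, 3°. For small $\varepsilon>0$ we have, uniformly in $t$,
$$h_i(w(\varepsilon),t)=(1-\varepsilon)h_i+\varepsilon(h_i+h_{iw}\bar w)+o(\varepsilon)<0.$$
Moreover,
$$u(\varepsilon)=(1-\varepsilon)u^0+\varepsilon\big(u^0+\bar u+O(\varepsilon)\big)\in U,$$
and $I(w(\varepsilon))<I(w^0)$. This contradicts optimality.

Hence there is a continuous functional $(\lambda_0,\gamma,\pi)$ which vanishes on $K_0$ and is negative on $K$. Since it is non-positive on the closure of $K$, we get $\lambda_0\ge0$, $\gamma_i\ge0$, $\gamma_i(-h_i)\le0$, and $\pi(u-u^0)\le0$ on $U$. As $h_i\le0$, it follows that $\gamma_i(h_i)=0$. The sum of the first three terms in (11) vanishes on $\ker A$. It therefore factors through $A$, and this defines $(\Lambda,a)$.

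Suppose that $\lambda_0,\gamma,\Lambda,a$ all vanish. Take a constant $u_*\in\operatorname{int}M$. Then $(0,u_*-u^0)\in X$, and (11) gives $\pi(u_*-u^0)=0$. This contradicts negativity on $K$, so 1° holds.

It remains to prove 4°, in both cases, because no continuity of $\Lambda$ has been imposed so far. Let $\Lambda_J$ be its restriction to $Y(J)$. Extend $\bar w\in X(J)$ to an element of $X$ by taking $\bar u=0$ and $\bar x$ constant on each side of $J$. In (11), the contributions of the other intervals depend linearly on the two end values of $\bar x$. Therefore
$$|\Lambda_J(L\bar w)|\le C\|\bar w\|_\infty\qquad\text{for all }\bar w\in X(J). \tag{12}$$

If $J$ is regular, put $\bar w=Q\varphi$ in (12). This shows that $\Lambda_J$ is bounded on $L_\infty^q(J)$.

If $J$ is analytic, then (6), (12) and Cauchy's estimates give
$$|\Lambda_J\varphi|\le C\sup_J|Rv|+|\Lambda_J\varphi_0|\le C'_\rho\|\varphi\|_{H_\rho}.$$
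This holds for all small $\rho$, and hence for all $\rho$. So $\Lambda_J$ is a hyperfunction.

By (12), there is also a vector measure $\chi$ on $J$ with $\Lambda_J(L_y\bar y)=\int\bar y\,d\chi$. Putting $\bar y=Rv$, we obtain
$$-\frac d{dt}(T_1^*\Lambda_J)+T_0^*\Lambda_J=R^*\chi. \tag{13}$$
On an open subinterval of $J$ where $\det T_1\ne0$, this is a non-singular analytic linear system for $T_1^*\Lambda_J$, and its right-hand side is a distribution. By variation of constants it has a distribution solution, and every hyperfunction solution differs from that one by an analytic function. This proves 4°.

Finally, assume that $A$ is onto, that $\bar w$ satisfies (10), and that $\lambda_0=0$. Conditions 2° and 3° give $\sum\gamma_i(h_i+h_{iw}\bar w)\ge0$, so all $\gamma_i$ vanish. Apply the same conditions to $\bar w\pm\delta\tilde w$, with $\tilde w\in X$ arbitrary and $\delta$ small. We get $\langle(\Lambda,a),A\tilde w\rangle=0$. Thus $(\Lambda,a)=0$, contrary to 1°. ∎

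REMARK 2. Like every rule of Fritz John type, Theorem 2 holds for any cost when $A$ is not onto. This happens, for instance, when endpoint or junction conditions are redundant. In contrast with Proposition 1, a loss of rank does not force this situation (see Theorem 4, 2°), and the functionals annihilating $AX$ always form a finite-dimensional space.

In the abnormal case Theorem 1, 2° still gives necessary conditions of every order, in the spirit of [14]. For example, let $f^0$ be analytic and let the constraints (3) be absent. Then, for each formal variation of finite rank, the first non-zero term of $I(\hat w)-I(w^0)$, if there is one, has even degree and a positive coefficient.

## 5. Genericity of the index assumption

The rank condition cannot in general be restored by a small perturbation. For example, when $k=r=1$, a change of sign of $g_u$ along a continuous process is stable. The index assumption behaves differently.

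THEOREM 3. *For Lebesgue almost every pair of polynomials $b(t)\in R^k$, $B(t)\in R^{k\times r}$ of degree at most $n$, the map*
$$\tilde g=g(x,u,t)+b(t)+B(t)u$$
*has the following property. Along every analytic solution of $\dot x=f$, $\tilde g=0$ on an interval, $\operatorname{rank}\tilde g_u=k$ except at isolated instants.*

*Consequently, in problem P with the constraint $\tilde g=0$, Theorem 2 applies to every optimal process which is analytic on each closed interval of a finite partition.*

Proof. Suppose that the property fails for $(b,B)$. By analyticity, $\operatorname{rank}\tilde g_u<k$ along the whole of some solution. This rank is constant, say equal to $j<k$, near some rational instant $\tau$. Near $\tau$, the matrix $\tilde g_u$ thus traces a curve in the manifold of $k\times r$ matrices of rank $j$. The dimension of this manifold is
$$kr-(k-j)(r-j)\le kr-r+k-1.$$

Consider $x(\tau)$, the $n$-jet of $u$ at $\tau$, and the $n$-jet of this matrix curve. These data range over a manifold of dimension at most
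$$n+(n+1)r+(n+1)(kr-r+k-1)=(n+1)(kr+k)-1.$$
Through the equations $\dot x=f$, $B=\tilde g_u-g_u$ and $b=-g-Bu$, they smoothly determine the $n$-jets of $x$, $B$ and $b$ at $\tau$. Hence they determine the polynomials $b$ and $B$.

The pairs $(b,B)$ form a space of dimension $(n+1)(kr+k)$. So for each $\tau$ and $j$ the exceptional pairs lie in a null set, and there are only countably many $(\tau,j)$. The last assertion follows from Remark 1. ∎

## 6. Sharpness of the principle

In this section time runs over $[-1,1]$, and complex variables stand for pairs of real ones. There are no endpoint constraints, no inequalities and no restrictions on the control. The partition consists of one interval, so conditions 2° and 3° of Theorem 2 combine into an identity on $X$.

LEMMA 5. *Let $\mu\ge2$ be even, $b>0$ and $\kappa\in R$. The equations*
$$(t^\mu-b^\mu)\dot y_j=i\kappa y_j+t^j,\qquad j=1,\dots,\mu-1,$$
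*cannot all have Lipschitz solutions on $[-b,b]$.*

Proof. Suppose that they do, and put $d(t)=t^\mu-b^\mu$. The Lipschitz function $p_j=i\kappa y_j+t^j$ equals $d\,\dot y_j$ almost everywhere, so $p_j(\pm b)=0$. On $(-b,b)$ define
$$E(t)=\exp\Big(-i\kappa\int_0^t\frac{ds}{d(s)}\Big),\qquad |E|=1.$$
Since $\dot p_j=i\kappa p_j/d+jt^{j-1}$, we have $(Ep_j)'=jt^{j-1}E$. Hence $\int_{-b}^bt^mE\,dt=0$ for $0\le m\le\mu-2$. Furthermore, for every $m\ge0$,
$$0=\int_{-b}^b\big(t^md(t)E\big)'dt=\int_{-b}^b\big((m+\mu)t^{m+\mu-1}-mb^\mu t^{m-1}-i\kappa t^m\big)E\,dt.$$
By induction, all moments of $E$ vanish. This contradicts $|E|=1$. ∎

We shall use one property of compactly supported ultradistributions of Gevrey order $s>1$: their Fourier transforms are bounded by $C\exp(C|\xi|^{1/s})$ for real $\xi$. Compactly supported distributions satisfy this bound for every $s$.

THEOREM 4. *There exist problems P with polynomial data, in which the zero process is optimal, of each of the following kinds.*

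1° *For any given $s>1$: the matrix $g_u$ is invertible for $t\neq0$, but in no collection of multipliers from Theorem 2 is $\omega$ an ultradistribution of Gevrey order $s$.*

2° *The matrix $g_u$ is invertible for $t\ne0$, the operator $A$ is onto, and the multipliers are unique up to a positive factor. With $\lambda_0=1$,*
$$\langle\omega,\varphi\rangle=\operatorname{Re}\sum_{m=1}^\infty\frac{i^{m-1}}{m!\,(m-1)!}\,\varphi^{(m)}(0), \tag{14}$$
*which is not a distribution.*

3° *The zero process has finite index at no instant. With the spaces $X,Y$ of analytic functions, conditions* 1°–3° *of Theorem 2 are satisfied by no linear functionals at all.*

Proof. 1°. Take an even $\mu$ with $1-1/\mu>1/s$. With complex states $c,y_j$ and complex controls $u_j$, $j=1,\dots,\mu-1$, consider
$$\frac12\int_{-1}^1\operatorname{Re}c\,dt\to\min,\qquad \dot c=0,\quad\dot y_j=u_j,\quad (t^\mu-|c|^\mu)u_j-iy_j-ct^j=0. \tag{15}$$
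If $0<|c|<1$, the functions $y_j/c$ contradict Lemma 5. Thus $c=0$ for all admissible processes near zero, and the zero process is optimal. Along it, $g_u=t^\mu\,\mathrm{Id}$.

Write $\omega=\operatorname{Re}\sum\omega_j$, with complex-linear $\omega_j$. Testing with constant $\bar c$ and with $\bar u_j=\dot{\bar y}_j$ gives
$$\omega_j(t^\mu\dot{\bar y}-i\bar y)=0\ \text{ for all analytic }\bar y,\qquad \lambda_0=\sum_j\omega_j(t^j). \tag{16}$$
The linearized dynamics is a surjective operator, so $\psi$ is determined by $\lambda_0$ and $\omega$. Hence, in a non-trivial collection, some $\omega_j$ is non-zero. By the density of polynomials, its moments $\theta_m=\omega_j(t^m)$ are not all zero. By (16),
$$\theta_0=0,\qquad m\,\theta_{m+\mu-1}=i\theta_m\quad(m\ge1). \tag{17}$$
Thus infinitely many moments are non-zero, and these satisfy
$$\log|\theta_m|=-\frac{m\log m}{\mu-1}+O(m).$$
Therefore the entire function
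$$F(\xi)=\omega_j(e^{i\xi t})=\sum_m\theta_m\frac{(i\xi)^m}{m!}$$
has order exactly $1-1/\mu$.

Suppose that $|F(\xi)|\le C\exp(C|\xi|^{1/s})$ on the real axis. For large $C'$, the function $F(\xi)\exp(-C'(-i\xi)^{1/s})$ is bounded on that axis and has order less than one in the upper half-plane. By the Phragmén–Lindelöf theorem it is bounded there. The lower half-plane is treated in the same way. Hence $F$ has order at most $1/s$, a contradiction.

2°. Take $\mu=2$ in (15). Then (16) and (17) give $\theta_m=\lambda_0i^{m-1}/(m-1)!$ for $m\ge1$. So the multipliers are determined by $\lambda_0$, and they all vanish if $\lambda_0=0$. If $A$ were not onto, the proof of Theorem 2 would give a non-trivial collection with $\lambda_0=0$. Hence $A$ is onto. Theorem 2 now gives a collection with $\lambda_0=1$, and its moments yield (14). By the proof of 1°, with any $s>2$, this is not a distribution.

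3°. With a real state $c$, a complex state $y$ and a complex control $u$, consider
$$\frac12\int_{-1}^1c\,dt\to\min,\qquad\dot c=0,\quad\dot y=u,\quad c\,(t^2-\tfrac14)u-iy-ct=0.$$
Lemma 5, with $\mu=2$, $b=1/2$ and $\kappa=1/c$, excludes $c\ne0$. So zero is the only admissible process. Here
$$A\bar w=(\dot{\bar c},\ \dot{\bar y}-\bar u,\ -i\bar y-\bar ct).$$
This operator is onto, since one can solve successively for $\bar c$, $\bar y$ and $\bar u$. Its kernel contains $(\bar c,\bar y,\bar u)=(1,it,i)$, on which $I'=1$. Testing with this element gives $\lambda_0=0$, and surjectivity then gives $\psi=0$ and $\omega=0$. By Theorem 2, the zero process cannot have finite index at any instant. ∎
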